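\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ve}{\varepsilon}
\newcommand{\cF}{\mathcal F}

\begin{document}
\title{Composite $L^p$-quantile regression, its largest efficiency gain and a Hodges--Lehmann type lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Lin and Mou introduced composite $L^p$-quantile regression (CLpQR) and asserted that its efficiency can exceed that of both composite quantile regression (CQR) and least squares by an arbitrary factor. We bound what the method can gain and what it can lose. The levels are equally spaced and equally weighted, and the error has a bounded density and the moments that the estimators require. In the limit of many levels we prove the following. First, for $1<p\le2$, CLpQR is less than $2.8$ times as efficient as CQR. The largest ratio is $1+\Theta(p-1)$ as $p\to1+$, and the same efficiency formula gives a largest ratio of exact order $p^{3/2}$ for $p\ge2$. Second, for $1<p\le2$, the efficiency relative to least squares always exceeds $1/8$. At $p=2$ its infimum is $1/4$ and its supremum is $9/4$. Third, as $p\to1+$ the worst-case efficiency relative to least squares equals $\frac{108}{125}\{1+\frac{169}{3150}(p-1)+o(p-1)\}$. It therefore rises above the Hodges--Lehmann constant $0.864$ of CQR before falling to $1/4$. We also show that, with a fixed number of levels and $1<p\le2$, the gain over the many-level CQR is unbounded if and only if $p\le3/2$.

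{\bf MSC2020 subject classifications.} Primary 62G20; Secondary 62J05, 62G35.
\end{quote}

\section{Introduction}
A regression loss is usually chosen without knowledge of the error law, so one wants to know the most it can lose and the most it can gain against its competitors. Zou and Yuan (2008)\cite{ZY} based their case for composite quantile regression (CQR) on a result of this kind. In the limit of many levels, its asymptotic relative efficiency (ARE) with respect to least squares (LS) always exceeds $0.70$. That limit is the efficiency of the Wilcoxon procedure, so the sharp constant is the $108/125=0.864$ of Hodges and Lehmann (1956)\cite{HL56}; see also Kai et al. (2010)\cite{KLZ}. A classical bound on a gain is that of Hodges and Lehmann (1961)\cite{HL61}: Wilcoxon scores are at most $6/\pi$ times as efficient as normal scores. Other scores and unequal weights are studied by Chernoff and Savage (1958)\cite{CS}, Bradic et al. (2011)\cite{BFW} and Tu et al. (2026)\cite{Tu}.

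Lin and Mou (2025)\cite{LM} kept the equal weights of CQR and changed the loss. They used the $L^p$-quantile loss of Efron (1991)\cite{Efron} and Chen (1996)\cite{Chen}, which at $p=2$ is the expectile loss of Newey and Powell (1987)\cite{NP}. They derived the limiting efficiency of the resulting composite $L^p$-quantile regression (CLpQR) and evaluated it numerically for two families of errors. Their abstract states that the gain over both CQR and LS can be arbitrarily large. They give no counterpart of the Zou--Yuan lower bound, and we know of no distribution-free bound on this efficiency for any $p>1$. The difficulty is that the efficiency of CQR depends on the error density $f$ only through $\int f^2$, whereas the score of CLpQR depends nonlinearly and nonlocally on $f$ through all of its $L^p$-quantiles.

In this paper we give bounds in both directions, over all errors with a bounded density and the required moments. In the many-level limit used by Lin and Mou, the gain over CQR is bounded for every fixed $p$. It is below $2.8$ for $1<p\le2$, which is the range of their theorems, and the largest gain tends to $1$ linearly as $p\to1+$. An unbounded gain does occur in two other regimes. One is $p\to\infty$, where the exact order is $p^{3/2}$. The other is a fixed number of levels with $p\le3/2$.

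Against LS we prove an explicit lower bound for $1<p\le2$, which exceeds $1/8$ and is sharp at $p=2$. We then compute the exact derivative of the worst-case efficiency at $p=1$ and find that it is positive. Thus CLpQR with $p$ slightly above $1$ has a strictly better guarantee than CQR, while composite expectile regression can need almost four times as many observations as LS.

The rest of the paper is arranged as follows. Section 2 recalls the estimator and its efficiency. Section 3 treats the gain over CQR, and Section 4 the worst case against LS. The lemmas and proofs are in Section 5. Section 6 concludes and lists what remains open.

\section{CLpQR and its extreme efficiencies}
\subsection{The estimator and its asymptotic variance}
Let $y_t=\mathbf x_t'\boldsymbol\beta^*+\ve_t$, $t=1,\dots,T$, with centered predictors and i.i.d. errors distributed as $\ve$. Throughout,
\[
q=p-1>0,\qquad \tau_k=\frac{k}{K+1},\qquad \eta_{\tau,p}(s)=|\tau-I(s<0)||s|^p .
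\]
The CLpQR estimator $\hat{\boldsymbol\beta}^{clp}$ minimizes $\sum_{k=1}^K\sum_{t=1}^T\eta_{\tau_k,p}(y_t-b_k-\mathbf x_t'\boldsymbol\beta)$ jointly with $b_1,\dots,b_K$.

\begin{assumption}\label{a1}
$T^{-1}\sum_t\mathbf x_t\mathbf x_t'$ converges to a positive definite matrix $\mathbf C$.
\end{assumption}

\begin{assumption}\label{a2}
The distribution function $F$ of $\ve$ has a bounded density $f$, and $E|\ve|^{2q}<\infty$.
\end{assumption}

Let $\cF_p$ be the class of laws satisfying Assumption \ref{a2}. In particular, $\cF_2$ consists of the laws with a bounded density and a finite variance $\sigma^2$. Put $\nu=\int f^2$ and
\[
L(b)=E(b-\ve)_+^q,\qquad R(b)=E(\ve-b)_+^q,\qquad M=L+R,\qquad G=L/M .
\]
The $\tau$th $L^p$-quantile of $\ve$ is $b_\tau=G^{-1}(\tau)$. This representation is due to Jones (1994)\cite{Jones}, and $G$ is written $F_{\ve,p}$ in \cite{LM}. Define
\begin{gather*}
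\varphi_b(x)=\{G(b)-I(x<b)\}|x-b|^q,\qquad w_b(x)=|G(b)-I(x<b)|,\\
a(b)=qE\{w_b(\ve)|\ve-b|^{q-1}\},\qquad \Psi(x)=\int\varphi_b(x)\,dG(b),
\end{gather*}
and, with $A=\int a\,dG$ and $B=E\Psi(\ve)^2$,
\begin{equation}\label{eff}
e_{p,K}(F)=\frac{\{\sum_{k}a(b_{\tau_k})\}^2}{E\{\sum_k\varphi_{b_{\tau_k}}(\ve)\}^2},\qquad
e_p(F)=\frac{A^2}{B},\qquad e_1(F)=12\nu^2 .
\end{equation}

For $1<p\le2$, under Assumptions \ref{a1} and \ref{a2}, Theorems 2.1 and 2.2 of Lin and Mou (2025)\cite{LM} state that $\sqrt T(\hat{\boldsymbol\beta}^{clp}-\boldsymbol\beta^*)$ converges in law to $N(0,\mathbf C^{-1}/e_{p,K})$, and that $e_{p,K}\to e_p$ as $K\to\infty$. By Theorem 3.1 of Zou and Yuan (2008)\cite{ZY}, the many-level limit of the asymptotic covariance of CQR is $\mathbf C^{-1}/e_1$. That of LS is $\sigma^2\mathbf C^{-1}$.

\subsection{The largest gain and the worst case}
The limiting ARE of CLpQR is $e_p/e_1$ with respect to CQR and $\sigma^2e_p$ with respect to LS. Both are invariant under changes of location and scale. We study
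\[
\Gamma(p)=\sup_{F\in\cF_p}\frac{e_p(F)}{e_1(F)}\quad(p>1),\qquad\qquad
\gamma(p)=\inf_{F\in\cF_2}\sigma^2e_p(F)\quad(1<p\le2).
\]

\begin{remark}
Our theorems concern the functionals in \eqref{eff}, and the limit theorems just quoted serve only to interpret them. For $p>2$ we take \eqref{eff} as the definition of efficiency, as Lin and Mou do in their generalized error example. The oracle estimators, fitted on the true support, have the same scalar variance factors, so the bounds apply to them as well.
\end{remark}

\section{The largest gain over CQR}
\begin{theorem}\label{t31}
For $1<p\le2$,
\begin{equation}\label{ceil}
\Gamma(p)\le p^2\Big(\frac p{p+1}\Big)^{p-1}\Big\{\frac{2p-1}{(2p)^{(p-1)/p}}\Big\}^{2(2-p)}<2.8 .
\end{equation}
\end{theorem}

The constant $2.8$ does not depend on $p$, so it holds even if $p\in(1,2]$ is chosen with knowledge of the error law. Larger exponents can gain more, at the following rate.

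\begin{theorem}\label{t32}
There are absolute constants $0<c<C<\infty$ such that
\[
c\,p^{3/2}\le\Gamma(p)\le C\,p^{3/2}\qquad\text{for all }p\ge2 .
\]
The lower bound holds for a compactly supported law which also satisfies $\sigma^2e_p\ge c\,p^{3/2}$.
\end{theorem}

When the number of levels is fixed there is a threshold at $p=3/2$. As in \cite{LM}, the benchmark is the many-level CQR.

\begin{theorem}\label{t33}
Fix $K\ge1$.

1. If $1<p\le3/2$, there are laws $F_n\in\cF_2$ supported in $[-1,1]$ along which both $e_{p,K}/e_1$ and $\sigma^2e_{p,K}$ tend to infinity.

2. If $3/2<p\le2$, then $e_{p,K}/e_1\le64/(2p-3)$ for every $F\in\cF_p$.
\end{theorem}

\begin{remark}
The densities in part 1 have a spike placed exactly at one of the $K$ population $L^p$-quantiles. By Theorem \ref{t31}, the unbounded gain disappears when all levels are averaged. In particular, for $p\le3/2$ no fixed $K$, including the customary $K=19$, approximates the limiting efficiency uniformly in $F$.
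\end{remark}

\section{The worst-case efficiency relative to least squares}
The first result is the analogue for CLpQR of the Zou--Yuan bound.

\begin{theorem}\label{t41}
For $1<p\le2$,
\begin{equation}\label{floor}
\gamma(p)\ge4\Big(\frac{27p}{64}\Big)^{1-p/2}\Big\{\frac{(2p)^{1-p/2}(p-1)^{p-1}}{p+2}\Big\}^{1+2/p}>\frac18 .
\end{equation}
\end{theorem}

At the two ends of the range we can be exact. Let $F_0$ have density $f_0(x)=6x(1-x)$ on $[0,1]$. This is the least favorable law of Hodges and Lehmann, for which $\sigma^2e_1=108/125$.

\begin{theorem}\label{t42}
As $p\to1+$,
\[
\gamma(p)=\frac{108}{125}\Big\{1+\frac{169}{3150}(p-1)+o(p-1)\Big\},
\]
and $\sigma^2e_p(F_0)$ has the same expansion. In particular, there is $p_0>1$ such that $\gamma(p)>108/125$ for $1<p<p_0$.
\end{theorem}

The expansion at $F_0$ and a Taylor expansion of the middle term of \eqref{ceil} show that Theorem \ref{t31} has the correct order near $p=1$.

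\begin{corollary}
As $p\to1+$,
\[
\frac{169}{3150}+o(1)\le\frac{\Gamma(p)-1}{p-1}\le3(2-\log2)+o(1).
\]
\end{corollary}

\begin{theorem}\label{t43}
For composite expectile regression,
\[
\inf_{F\in\cF_2}\sigma^2e_2(F)=\frac14,\qquad\sup_{F\in\cF_2}\sigma^2e_2(F)=\frac94 .
\]
Moreover, $\gamma(p)\to1/4$ as $p\to2-$.
\end{theorem}

\begin{remark}
Hence $\gamma$ is not monotone, and the best constant that can replace $1/8$ as a lower bound over $1<p\le2$ lies in $[1/8,1/4]$. The improvement on $0.864$ in Theorem \ref{t42} is a comparison with CQR. Rank procedures with normal scores already have worst-case efficiency $1$ by Chernoff and Savage (1958)\cite{CS}.
\end{remark}

\section{Proofs}
We need three lemmas. In each of them $p>1$ and $F\in\cF_p$. Write
\[
\rho=G(1-G)M=GR=(1-G)L .
\]
By the association inequality we mean Chebyshev's inequality that two nondecreasing functions of a random variable have nonnegative covariance.

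\begin{lemma}\label{l1}
(i) $G$ is a distribution function with a continuous density $g$, which is positive where $0<G<1$. Moreover $Mg=a$, $A=\int Mg^2$ and $E\varphi_b(\ve)=0$.

(ii) Let $Y_1\le Y_2$ be two independent draws from $G$ put in order, independent of $\ve$, and let $D=(\ve-Y_2)_++(Y_1-\ve)_+$. Then $A$ and $B$ are finite, and
\begin{equation}\label{D}
2A=qE(D^{q-1};D>0),\qquad ED^q=4\int\rho\,dG,\qquad 2|\Psi(\ve)|\le E(D^q\mid\ve).
\end{equation}

(iii) If $p\le2$ and $F\in\cF_2$, then $ED^p\le\sigma^p$ and $4B\le ED^{2q}\le\sigma^{2q}$.
\end{lemma}

Proof. (i) We have $L'(b)=q\int_0^\infty s^{q-1}f(b-s)ds$ and $-R'(b)=q\int_0^\infty s^{q-1}f(b+s)ds$. For $q\le1$ these are bounded and continuous, because $f\in L^1\cap L^\infty$ and the kernel lies in $L^1+L^\infty$. For $q>1$ they are continuous by dominated convergence. The quotient rule gives $MG'=(1-G)L'-GR'=a$. As $b\to\infty$ we have $L\to\infty$ and $R\to0$, so $G\to1$. Likewise $G\to0$ as $b\to-\infty$. Finally $E\varphi_b(\ve)=GR-(1-G)L=0$.

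(ii) The densities of $Y_2$ and $Y_1$ are $2Gg$ and $2(1-G)g$. Hence, for $s>-1$,
\begin{equation}\label{Ds}
E\{D^sI(D>0)\mid\ve\}=2\int w_b(\ve)|\ve-b|^s\,dG(b),
\end{equation}
which gives \eqref{D}. For $b>0$ we have $R(b)\le b^{-q}E|\ve|^{2q}$, and $L(b)$ is of order $b^q$ as $b\to\infty$. Thus $P(Y_1>b)=\{1-G(b)\}^2=O(b^{-4q})$, and the same bound holds for $P(Y_2<-b)$. So $4B\le ED^{2q}<\infty$. For $q>1$ this also gives $A<\infty$, and for $q\le1$ the function $a$ is bounded.

(iii) Let $E\ve=0$. The derivative of $b\mapsto E\eta_{\tau,p}(\ve-b)$ is $pM(G-\tau)$, so $b_\tau$ is its minimizer. By \eqref{Ds},
\[
ED^p=2\int_0^1E\eta_{\tau,p}(\ve-b_\tau)d\tau\le2\int_0^1E\eta_{\tau,p}(\ve)d\tau=E|\ve|^p\le\sigma^p .
\]
The last claim follows because $2q\le p$. $\Box$

\medskip
The next lemma is a case of the moment--entropy inequality of Lutwak et al. (2005)\cite{LYZ}. We include the short proof, which is the argument of Hodges and Lehmann (1956)\cite{HL56}.

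\begin{lemma}\label{l2}
For all $b$, $M(b)\ge c_q\nu^{-q}$, where $c_q=p^q/(2p-1)^p$.
\end{lemma}

Proof. For $\ell>0$ the Cauchy--Schwarz inequality gives
\[
\ell^q-M(b)\le\int(\ell^q-|x-b|^q)_+f(x)dx\le\Big\{\frac{4q^2\ell^{2q+1}\nu}{p(2p-1)}\Big\}^{1/2}.
\]
Take $\ell=p/\{(2p-1)\nu\}$. The right side is then $2q\ell^q/(2p-1)$, so $M(b)\ge\ell^q/(2p-1)$. $\Box$

\begin{lemma}\label{l3}
Let $d_q=2^{-q}p^{-1}(1+1/p)^{q/2}$. If $0<G(b)<1$, then
\begin{align}
2E\{\varphi_b(\ve)F(\ve)\}&\ge\rho(b),\label{cov1}\\
2E\{\varphi_b(\ve)F(\ve)\}&\ge G(b)\{1-G(b)\}\,d_q\nu^{-q}.\label{cov2}
\end{align}
Consequently $B\ge3(\int\rho\,dG)^2$ and $12B\ge d_q^2\nu^{-2q}$.
\end{lemma}

Proof. Let $\pi_+$ and $\pi_-$ be the probabilities of $(b,\infty)$ and $(-\infty,b)$, and let $\nu_\pm$ be the integrals of $f^2$ over these sets. Put
\[
\alpha_\pm=E\big[\{\pm(\ve-b)\}_+^q\,|F(\ve)-F(b)|\big].
\]
Since $E\varphi_b(\ve)=0$, we have $E\{\varphi_b(\ve)F(\ve)\}=G\alpha_++(1-G)\alpha_-$, with $G=G(b)$. The association inequality on each side of $b$ gives $\alpha_+\ge R\pi_+/2$ and $\alpha_-\ge L\pi_-/2$. This proves \eqref{cov1}.

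Next let $\Phi(s)=F(b+s)-F(b)$. For every $\ell>0$,
\begin{align*}
2\alpha_+&=\int_0^\infty qs^{q-1}\{\pi_+^2-\Phi(s)^2\}ds\\
&\ge\pi_+^2\ell^q-\int_0^\ell\!\!\int_0^\ell\{\ell^q-\max(u,v)^q\}f(b+u)f(b+v)\,du\,dv
\ \ge\ \pi_+^2\ell^q-\frac{q\,\ell^{p}\nu_+}{\sqrt{p(p+1)}} .
\end{align*}
The last step is the Cauchy--Schwarz inequality, with $2\int_0^1u(1-u^q)^2du=q^2/\{p(p+1)\}$. The choice $\ell=(1+1/p)^{1/2}\pi_+^2/\nu_+$ gives $2\alpha_+\ge2^qd_q\pi_+^{2p}\nu_+^{-q}$, and the same holds with minus signs. By H\"older's inequality,
\[
1=(\pi_++\pi_-)^p\le\Big(\sum_\pm\pi_\pm^p\nu_\pm^{-q/2}\Big)\big(\nu_+^{1/2}+\nu_-^{1/2}\big)^q\le(2\nu)^{q/2}\sum_\pm\pi_\pm^p\nu_\pm^{-q/2}.
\]
Hence $2(\sqrt{\alpha_+}+\sqrt{\alpha_-})^2\ge d_q\nu^{-q}$. Since $G\alpha_++(1-G)\alpha_-\ge G(1-G)(\sqrt{\alpha_+}+\sqrt{\alpha_-})^2$, we obtain \eqref{cov2}.

Finally, $F(\ve)$ is uniform and $E\Psi(\ve)=0$, so $B\ge12[E\{\Psi(\ve)F(\ve)\}]^2$. Integrate \eqref{cov1} and \eqref{cov2} with respect to $dG$, using $\int G(1-G)dG=1/6$. $\Box$

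\medskip
{\bf Proof of Theorem \ref{t31}.} Rescale so that $\nu=1$. For $\ell>0$ let $\kappa(s)=q(s^{q-1}-\ell^{q-1})_+$, $s>0$. Then $qs^{q-1}\le\kappa(s)+q\ell^{q-1}$ and $\int_0^\infty\kappa=(1-q)\ell^q$. The kernel $w_b(x)\kappa(|x-b|)$ has integral $(1-q)\ell^q$ in $x$. Its integral in $b$ is
\[
\int_0^\infty\kappa(s)\{G(x-s)+1-G(x+s)\}ds\le(1-q)\ell^q ,
\]
because $G$ is nondecreasing. By Schur's test, its operator norm on $L^2(\mathbb R)$ is at most $(1-q)\ell^q$. We also have
\begin{equation}\label{wint}
\int w_b(x)\,dG(b)=\frac{G(x)^2+\{1-G(x)\}^2}2\le\frac12 .
\end{equation}
Therefore
\[
A=\iint q|x-b|^{q-1}w_b(x)f(x)g(b)\,dx\,db\le(1-q)\ell^q\|g\|_2+\tfrac12q\ell^{q-1}.
\]
By Lemmas \ref{l1} and \ref{l2}, $\|g\|_2^2\le A/c_q<\infty$. Taking $\ell=1/(2\|g\|_2)$ gives
\[
A\le2^{-q}\|g\|_2^{1-q}\le2^{-q}(A/c_q)^{(1-q)/2},\qquad\text{that is,}\qquad A^p\le4^{-q}c_q^{-(1-q)} .
\]
By Lemma \ref{l3},
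\[
\frac{e_p}{e_1}=\frac{A^2}{12B}\le\frac{A^2}{d_q^2}\le p^2\Big(\frac p{p+1}\Big)^q\zeta(p)^{2(1-q)},
\]
where $\zeta(p)=(2^qc_q)^{-1/p}=(2p-1)(2p)^{-q/p}$. This is the first inequality in \eqref{ceil}.

Since $\log(2p)\le3p/4$, on $[1,2]$ we have
\[
(\log\zeta)'=\frac2{2p-1}-\frac{\log(2p)+p-1}{p^2}\ge\frac2{2p-1}-\frac{7p/4-1}{p^2}>0 .
\]
So $\zeta\le\zeta(2)=3/2$, and the bound is at most $\frac94p^2(8/27)^{p-1}$. This function is largest at $p=2/\log(27/8)$, where it is less than $2.78$. $\Box$

\medskip
{\bf Proof of Theorem \ref{t32}.} Here $q\ge1$. Let $r=L(b_{1/2})=R(b_{1/2})$. The monotonicity of $L$ and $R$ gives $r\min(G,1-G)\le\rho\le r$. Hence
\begin{equation}\label{r}
r\le ED^q\le4r,\qquad\text{and}\qquad r\le R(b)\le4r\quad\text{when }\tfrac14\le G(b)\le\tfrac12 .
\end{equation}

\emph{Upper bound.} Let $\nu=1$ and $\ell=r^{1/q}$. Lemma \ref{l2} gives $\ell\ge(c_q/2)^{1/q}\ge1/12$. By \eqref{D} and Jensen's inequality,
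\[
A\le\tfrac q2(4r)^{1-1/q}\le2qr/\ell .
\]
Put $\theta=14\sqrt{\ell/q}$, so that $\theta\ge4/\sqrt q$. We claim that
\begin{equation}\label{Bl}
B\ge r^2/(64^2\theta).
\end{equation}
The claim gives $e_p\le4\cdot64^2\cdot14\,q^{3/2}\ell^{-3/2}\le Cq^{3/2}$, as required.

If $\theta>1/4$, then \eqref{Bl} follows from Lemma \ref{l3}, which gives $B\ge3r^2/16$. Suppose $\theta\le1/4$, and choose $z$ with $P(\ve>z)=\theta$. Let $1/4\le G(b)\le1/2$. If $b<z$, then
\[
\theta(z-b)^q\le E\{(\ve-b)_+^q;\ve>z\}\le4r,
\]
so $z-b\le(4/\theta)^{1/q}\ell\le q^{1/(2q)}\ell\le2\ell$. By the Cauchy--Schwarz inequality,
\[
E\{(\ve-b)_+^q;\ve\le z\}\le(z-b)^q\Big(\frac{z-b}{2q+1}\Big)^{1/2}\le\theta(z-b)^q .
\]
Thus $E\{(\ve-b)_+^q;\ve>z\}\ge R(b)/2$, and this also holds if $b\ge z$. So the covariance of $(\ve-b)_+^q$ and $I(\ve>z)$ is at least $R(b)(1/2-\theta)\ge r/4$.

For every $b$, the function $\varphi_b$ is the sum of the nondecreasing functions $G(b)(x-b)_+^q$ and $-\{1-G(b)\}(b-x)_+^q$. By the association inequality we may discard all other contributions, and we obtain $\mathrm{Cov}\{\Psi(\ve),I(\ve>z)\}\ge r/64$. Since $I(\ve>z)$ has variance at most $\theta$, this proves \eqref{Bl}.

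\emph{Lower bound.} Now let $\theta=q^{-1/2}$ and
\[
f(x)=\frac{1-\theta}2I(|x|\le1)+\theta q\,I\Big(1-\frac1{2q}\le|x|\le1\Big).
\]
Then $\nu\le3/2$, $\sigma^2\ge1/4$ and $b_{1/2}=0$, and $G$ is supported on $[-1,1]$. Since $D\le2$, \eqref{D} and \eqref{r} give $A\ge qr/4$. For $b\le0$, Bernoulli's inequality gives
\[
R(b)\ge\frac\theta2\Big(1-b-\frac1{2q}\Big)^q\ge\frac\theta4(1-b)^q .
\]
So $G(b)(1-b)^q\le4\rho(b)/\theta\le4r/\theta$ for $b\le0$. The bound $4r/\theta$ also holds for $0<b\le1$, since $r=R(0)\ge\theta/4$. By symmetry, $|\Psi|\le4r/\theta$ on $[-1,1]$. Also $E|\Psi(\ve)|\le2r$ by \eqref{D} and \eqref{r}. Hence $B\le8r^2/\theta$ and $e_p\ge q^{3/2}/128$. $\Box$

\medskip
{\bf Proof of Theorem \ref{t33}.} For part 1, let $u(x)=x^{-1/2}/\log(e/x)$ on $(0,1)$ and $u=0$ elsewhere. Then $\int u^2=1$, while $\int_0^1x^{q-1}u(x)dx=\infty$ for $q\le1/2$. Let $u_n$ be the density proportional to $\min(u,n)$, and put
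\[
f_n(x)=(1-\tau_1)u_n(x)+\tau_1u_n(-x).
\]
For this law $G(0)=\tau_1$, so $b_{\tau_1}=0$ and
\[
a(b_{\tau_1})=2q\tau_1(1-\tau_1)\int_0^1x^{q-1}u_n(x)dx\longrightarrow\infty .
\]
The other terms $a(b_{\tau_k})$ are nonnegative, and $|\varphi_{b_{\tau_k}}(\ve)|\le2$. Thus $e_{p,K}\to\infty$, while $\nu$ stays bounded and $\sigma^2$ has a positive limit.

For part 2, let $\nu=1$. Split the integral defining $a(b)$ at $|x-b|=1$ and apply the Cauchy--Schwarz inequality to the inner part. Since $G^2+(1-G)^2\le1$, this gives
\[
a(b)\le(2q-1)^{-1/2}+1\le2(2p-3)^{-1/2}.
\]
Moreover $K^{-1}\sum_k\tau_k(1-\tau_k)=(K+2)/\{6(K+1)\}\ge1/6$. Arguing from \eqref{cov2} as at the end of Lemma \ref{l3}, we get $12E\{K^{-1}\sum_k\varphi_{b_{\tau_k}}(\ve)\}^2\ge d_q^2\ge1/16$. The two bounds give the result. $\Box$

\medskip
{\bf Proof of Theorem \ref{t41}.} Let $E\ve=0$ and $\sigma=1$. Put $h=\min(G,1-G)^{1/2}$ and $J=\int Mh\,dG$. Since $Mh^2=\min(L,R)$ and $A=\int Mg^2$, the Cauchy--Schwarz inequality gives
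\begin{equation}\label{J}
J^2\le A\Big(\int_{-\infty}^0L+\int_0^\infty R\Big)=A\,\frac{E|\ve|^p}p\le\frac Ap .
\end{equation}
This is useful when $M$ is large. For small $M$ we use Jensen's inequality, which gives
\[
a(b)\ge qh(b)^2E|\ve-b|^{q-1}\ge qh(b)^2M(b)^{1-1/q}.
\]
H\"older's inequality eliminates $M$ between the two bounds:
\[
\frac{2^{1-p/2}}{p+2}=\int h^p\,dG=\int(Mh)^{1-q}\big(h^2M^{1-1/q}\big)^q\,dG\le\Big(\frac Ap\Big)^{1-p/2}\Big(\frac Aq\Big)^q .
\]
Hence
\begin{equation}\label{Al}
A^{p/2}\ge\frac{(2p)^{1-p/2}q^q}{p+2}.
\end{equation}
Next, $\rho=h^2(1-h^2)M\le2hM/\sqrt{27}$. So \eqref{D} and \eqref{J} give $(ED^q)^2\le64A/(27p)$. Since $2q=(1-q)q+qp$, H\"older's inequality and Lemma \ref{l1}(iii) give
\[
4B\le ED^{2q}\le(ED^q)^{1-q}(ED^p)^q\le\Big(\frac{64A}{27p}\Big)^{1-p/2}.
\]
Thus $e_p\ge4(27p/64)^{1-p/2}A^{1+p/2}$, and \eqref{Al} gives the first inequality in \eqref{floor}.

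The second inequality is equivalent to $\chi(p)+q\log q>0$, where
\begin{gather*}
\chi(p)=(1-\tfrac p2)\log(2p)-\log(p+2)+\frac{p\,\xi(p)}{p+2},\\
\xi(p)=\log32+(1-\tfrac p2)\log\frac{27p}{64}.
\end{gather*}
On $[1,2]$ we have $\xi\ge3$, $\xi'\le1$ and $\xi''<0$. The second derivatives of the three terms of $\chi$ are therefore at most $-1/2$, $1/9$ and $1/9$, so $\chi$ is concave. Also $\chi(1)>0.25$, $\chi(1.3)>0.41$ and $\chi(2)>0.34$. Hence $\chi\ge0.25+0.5q$ for $q\le0.3$, and $\chi\ge0.44-0.1q$ for $q\ge0.3$. To finish, use $q\log q+sq\ge-e^{-1-s}$ with $s=0.5$ and $s=-0.1$, noting that $e^{-1.5}<0.25$ and $e^{-0.9}<0.44$. $\Box$

\medskip
{\bf Proof of Theorem \ref{t42}.} Nearly least favorable laws vary with $p$ and have no common density bound, so an expansion at a fixed law is not enough. Consider any sequences $q=q_n\to0$ and $F=F_n\in\cF_2$, where each $F$ has the mean $1/2$ and variance $1/20$ of $F_0$. We drop the index $n$, take $q\le1/32$, and write $C$ for constants independent of $n$. In Steps 1--3 we assume that $A=O(1)$.

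\emph{Step 1: uniform regularity.} Let $b_0$ minimize $M$, and put $\mu=M(b_0)$ and $\ell=(5\mu)^{1/q}$. Subadditivity of $|\cdot|^q$ gives $M(b_0\pm\ell)\ge4\mu$, while $R(b_0+\ell)\le\mu$ and $L(b_0-\ell)\le\mu$. So $G$ gives mass at least $1/2$ to $[b_0-\ell,b_0+\ell]$, and
\[
\tfrac14\le2\ell\|g\|_2^2\le2\ell A/\mu=10A(5\mu)^{1/q-1}.
\]
Thus $M\ge1/10$ for large $n$, and $\|g\|_2\le C$. For $b\ge2$ we get
\[
1-G(b)\le10R(b)\le10\sigma^2(b-1/2)^{q-2},
\]
and the left tail is similar. Hence $\int|b|\,dG(b)\le C$.

Now let $\ell$ be any small positive number, and put $\mathcal I=[s,s+\ell]$ and $\mathcal I'=[s-\ell,s+2\ell]$. Regarding $F$ and $G$ as measures, we have $G(\mathcal I')\le C\sqrt\ell\le1/2$ when $\ell$ is below a fixed constant. For $x\in\mathcal I$,
\[
\int_{\mathcal I'}qw_b(x)|x-b|^{q-1}db\ge\ell^q\{G(s-\ell)+1-G(s+2\ell)\}\ge\ell^q/2 .
\]
Integration with respect to $F$ gives
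\[
\tfrac12\ell^qF(\mathcal I)\le\int_{\mathcal I'}a(b)\,db=\int_{\mathcal I'}M\,dG\le C(1+|s|)\sqrt\ell .
\]
So $F(\mathcal I)\le C(1+|s|)\ell^{3/8}$. The bounded second moment gives $F(\mathcal I)\le C(1+|s|)^{-2}$. Together these give $F(\mathcal I)^3\le C\ell^{3/4}$.

Thus $F$ and $G$ both give mass at most $C\ell^{1/4}$ to every interval of length $\ell$, and both have bounded first absolute moments. With $\Lambda(s)=|s|^{1/16}+|s|^{-1/16}$, it follows that
\begin{equation}\label{UI}
\int\Lambda(x-y)^2\,d(F+G)(y)\le C(1+|x|).
\end{equation}

\emph{Step 2: expansions.} Let $\lambda_q(s)=(|s|^q-1)/q$, so that $|\lambda_q|\le C\Lambda$. Define
\begin{align*}
U(x)&=\int\lambda_q(x-y)\,dF(y),\\
H(x)&=\int\{I(y<x)-G(x)\}\lambda_q(x-y)\,dF(y),\\
S(x)&=H(x)+\int\{G(y)-I(x<y)\}\lambda_q(x-y)\,dG(y).
\end{align*}
By \eqref{UI}, each is bounded in absolute value by $C(1+|x|)^{1/2}$. We have the exact identities
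\[
M=1+qU,\qquad G=F+qH,\qquad\Psi=F-\tfrac12+qS .
\]
The second restates $E\varphi_x(\ve)=0$, and the third uses $\int\{G(y)-I(x<y)\}dG(y)=G(x)-1/2$. Since $F(\ve)$ is uniform,
\begin{equation}\label{Bexp}
B=\tfrac1{12}+2q\int(F-\tfrac12)S\,dF+O(q^2).
\end{equation}
For $A$ we complete the square, following Hodges and Lehmann. With $Q=\int M(g-f_0/M)^2\ge0$,
\[
A=2\int f_0g-\int f_0^2/M+Q .
\]
Integration by parts gives $\int f_0g=\int f_0\,dF-q\int_0^1f_0'H$, and $\int f_0^2=6/5$. Hence
\begin{equation}\label{Aexp}
A=\tfrac65+2\Big(\int f_0\,dF-\tfrac65\Big)+Q+q\int_0^1(f_0^2U-2f_0'H)+O(q^2).
\end{equation}
The second term is nonnegative, because $\int f_0\,dF\ge6E\{\ve(1-\ve)\}=6/5$. It vanishes when $F=F_0$.

\emph{Step 3: the first-order coefficients.} Suppose also that $F\to F_0$ weakly. Then $F$ and $G=F+qH$ converge to $F_0$ pointwise, hence uniformly. The coefficients of $q$ in \eqref{Aexp} and \eqref{Bexp} are sums of double integrals. Their measures converge weakly to limits that do not charge the diagonal. Their integrands converge locally uniformly off the diagonal, with $\lambda_q\to\log|\cdot|$, and are uniformly integrable by \eqref{UI}. The coefficients therefore converge to the values obtained by replacing $F$, $G$ and $\lambda_q$ by $F_0$, $F_0$ and $\log|\cdot|$. Call these values $A_1$ and $B_1$.

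To compute $A_1$, note that $F_0(x)=3x^2-2x^3$, and put
\[
V(x)=\int_0^x\log(x-y)f_0(y)dy=F_0(x)\log x-\tfrac92x^2+\tfrac{11}3x^3 .
\]
The limits of $U$ and $H$ on $[0,1]$ are $V(x)+V(1-x)$ and $\{1-F_0(x)\}V(x)-F_0(x)V(1-x)$. Using symmetry about $1/2$ and $\int_0^1x^j\log x\,dx=-(j+1)^{-2}$, we find
\[
A_1=2\int_0^1f_0^2V-4\int_0^1f_0'(1-F_0)V=2\Big(-\frac{219}{200}\Big)-4\Big(-\frac3{20}\Big)=-\frac{159}{100}.
\]
The limit of $S(x)$ is $\int\{\mathrm{sign}(x-y)-F_0(x)+F_0(y)\}\log|x-y|\,dF_0(y)$, whose kernel is antisymmetric. Symmetrizing gives $B_1=2\int_0^1P(s)\log s\,ds$, where, with $\Delta=F_0(y+s)-F_0(y)$,
\begin{align*}
P(s)&=\int_0^{1-s}\Delta(1-\Delta)f_0(y)f_0(y+s)\,dy\\
&=\tfrac6{35}\,s(1-s)^5(9+33s+40s^2+5s^3-20s^4-4s^5).
\end{align*}
Expanding the polynomial, we get
\begin{align*}
B_1&=-\tfrac{12}{35}\Big(\tfrac94-\tfrac{12}9-\tfrac{35}{16}+\tfrac{45}{25}+\tfrac{70}{36}-\tfrac{98}{49}-\tfrac{63}{64}+\tfrac{145}{81}-\tfrac{65}{100}+\tfrac4{144}\Big)=-\frac{17033}{75600}.
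\end{align*}
Since $\frac53A_1-12B_1=169/3150$,
\begin{equation}\label{target}
\frac1{20}\cdot\frac{\{6/5+qA_1+o(q)\}^2}{1/12+qB_1+o(q)}=\frac{108}{125}\Big\{1+\frac{169}{3150}\,q+o(q)\Big\}.
\end{equation}

\emph{Step 4: the upper bound.} Take $F=F_0$. Uniformly on $[0,1]$,
\[
L'(b)=\int_0^b(b-x)^qf_0'(x)dx=f_0(b)+O(q),
\]
and likewise $-R'=f_0+O(q)$. So $a=Mg=f_0+O(q)$ on $[0,1]$, and $g=0$ elsewhere. Hence $A=O(1)$, Steps 1--3 apply, and $Q=\int_0^1(a-f_0)^2/M=O(q^2)$. By \eqref{Bexp} and \eqref{Aexp}, $\sigma^2e_p(F_0)$ equals \eqref{target}. This bounds $\gamma(p)$ from above.

\emph{Step 5: the lower bound.} Choose $F$ with $\sigma^2e_p(F)\le\gamma(p)+q^2$. By Step 4, $\sigma^2e_p\le108/125+O(q)$. By Lemma \ref{l1}(iii), $A^2=e_pB=O(1)$, so Steps 1 and 2 apply. Now \eqref{Bexp} gives $A\le6/5+O(q)$, and \eqref{Aexp} then forces $Q=O(q)$.

Thus $g\to f_0$ in $L^2[0,1]$. Since $f_0$ has total mass one, $G\to F_0$ pointwise, and so $F=G-qH\to F_0$. Step 3 now gives $B=1/12+qB_1+o(q)$. Dropping the two nonnegative terms in \eqref{Aexp} gives $A\ge6/5+qA_1+o(q)$. Hence $\gamma(p)$ is also bounded below by \eqref{target}. $\Box$

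\medskip
{\bf Proof of Theorem \ref{t43}.} The bound $\sigma^2e_2\ge1/4$ is Theorem \ref{t41} at $p=2$. For the upper bound let $E\ve=0$. Then $L(b)-R(b)=b$, so $t(b):=2G(b)-1=b/M(b)$. By \eqref{wint},
\begin{equation}\label{psi2}
\Psi'(b)=\tfrac14\{1+t(b)^2\},\qquad A=E\Psi'(\ve)\le\tfrac12,\qquad B=\mathrm{Var}\,\Psi(\ve).
\end{equation}
It suffices to show that $E\{\ve\Psi(\ve)\}\ge\sigma^2/3$, since then $B\ge\sigma^2/9$.

Here $M'=2F-1$ and $R=(M-b)/2$. Therefore
\[
E(\ve;\ve>b)=R+b(1-F)=\tfrac12(M-bM')=\tfrac12M^2t' .
\]
Let $b(t)$ be the inverse of $t(b)$ on $(-1,1)$. Put $N(t)=M(b(t))$ and $W(t)=N(t)^2+N(-t)^2$. For Lipschitz $\phi$, Fubini's theorem gives $E\{\ve\phi(\ve)\}=\int\phi'(b)E(\ve;\ve>b)db$. Hence
\begin{equation}\label{W}
\sigma^2=\frac12\int_0^1W(t)dt,\qquad E\{\ve\Psi(\ve)\}=\frac18\int_0^1(1+t^2)W(t)dt .
\end{equation}

We show that $W$ is nondecreasing on $(0,1)$. Differentiating $N(t)=M(tN(t))$ gives $N'=NM'/(1-tM')$, with $M'$ evaluated at $b(t)$. Put $u=M'(b(t))$ and $v=M'(b(-t))$, so that $-1\le v\le u\le1$. Then
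\[
\tfrac12W'(t)=N(t)^2\frac u{1-tu}-N(-t)^2\frac v{1+tv}.
\]
This is nonnegative if $v\le0\le u$. If $v>0$, then $M$ increases on $[b(-t),b(t)]$, so $N(t)\ge N(-t)$. Also $u/(1-tu)\ge v/(1+tv)$, and again $W'\ge0$. The case $u<0$ is symmetric. The association inequality now gives $\int_0^1t^2W\ge\frac13\int_0^1W$. By \eqref{W}, $E\{\ve\Psi(\ve)\}\ge\sigma^2/3$, and so $\sigma^2e_2\le9/4$.

For sharpness, start from a nondegenerate centered law with finite support, and add an independent uniform variable on $[-\delta,\delta]$. The sum has its law in $\cF_2$. As $\delta\to0$, its function $M$ converges uniformly to that of the discrete law, which is bounded away from zero. So $A$ and $B$ converge to the values that \eqref{psi2} assigns to the discrete law, and we may use the following two examples.

{\bf Case 1} (two points). Let $\ve=\pm1$ with equal probabilities. Then $M=1$ on $[-1,1]$, so $A=1/2$ and $\Psi(\pm1)=\pm1/3$. The efficiency is $9/4$.

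{\bf Case 2} (three points). Let $P(\ve=0)=1-\theta$ and $P(\ve=1)=P(\ve=-1)=\theta/2$. Then $M(b)=\theta+(1-\theta)|b|$ on $[-1,1]$, $A=(1+\theta)/4$, $\sigma^2=\theta$ and $B=\theta\Psi(1)^2$. As $\theta\to0$,
\[
\Psi(1)=\frac14\int_0^1\Big\{1+\frac{b^2}{M(b)^2}\Big\}db\longrightarrow\frac12 ,
\]
so the efficiency tends to $1/4$.

Finally, \eqref{floor} gives $\liminf_{p\to2-}\gamma(p)\ge1/4$. Fix a compactly supported $F\in\cF_2$. As $p\to2-$, the functions $L,R,L',R'$ converge pointwise and boundedly on an interval containing the support, and $M$ stays bounded away from zero by Lemma \ref{l2}. By dominated convergence, $e_p(F)\to e_2(F)$. The smoothed laws of Case 2 then give $\limsup_{p\to2-}\gamma(p)\le1/4$. $\Box$

\section{Conclusion}
For errors with a bounded density and in the limit of many levels, changing the exponent of CQR to any $p\in(1,2]$ improves efficiency by less than a factor of $2.8$. Unbounded gains appear when $p\to\infty$, or when $K$ is fixed and $p\le3/2$. Relative to least squares, CLpQR keeps a positive guarantee throughout $(1,2]$. That guarantee is better than the one for CQR when $p$ is close to $1$, and it is exactly $1/4$ at $p=2$.

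We have not determined $\gamma(p)$ at any interior point of $(1,2)$. We conjecture that $\gamma(p)\ge1/4$ there, and it would be useful to know which exponent maximizes $\gamma$. Nor do we claim that $2.8$ is sharp; for comparison, numerical integration gives $e_2/e_1\approx1.21$ for uniform errors.

\end{document}
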